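# Which Covariates Does a Balance-Guided Forest Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of a weighting estimator depends on which covariates it balances. The Balance-Guided Forest (BGF) of Yi and Bradic scores a split by multiplying residual imbalance and an outcome contrast. This suggests that it uses only covariates related to both treatment and outcome. We determine the set that a depth-one BGF actually uses, for independent covariates whose number may grow polynomially with the sample size $n$. With an accurate outcome fit and a smoothly acting confounder, small forests use exactly the confounders. After about $n^{1/4}$ trees, the forest uses exactly the covariates related to treatment *or* outcome. Every instrument enters, even if the true outcome regression is supplied. With probability tending to one, the set then never changes, however many trees are added. The cause is an imbalance of order $n^{-3/4}$ that recalibration cannot remove. Raising the outcome contrast to a power above $3/2$ excludes instruments permanently and strictly reduces the variance of the weights. The exponent $3/2$ is sharp.

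## 1. Introduction

A weighting estimator of a treatment effect must balance the confounders, which affect both treatment and outcome. It also gains from balancing precision variables, which affect only the outcome. Balancing instruments, which affect only treatment, removes no bias and makes the weights more variable (Brookhart et al., 2006; Rotnitzky and Smucler, 2020). When the balancing features are learned, the algorithm makes this choice implicitly.

The Balance-Guided Forest of Yi and Bradic (2026) alternates between adding a tree and recalibrating the weights. Unlike earlier forest kernels (Shen et al., 2025), its splits respond to the imbalance left by the current weights. Yi and Bradic prove, in fixed dimension and for a step propensity, that the forest locates the thresholds of the confounders. We ask what else it splits. Feedback drives the scores of the confounders toward zero, so later splits are decided by a competition between small quantities. A population calculation cannot settle this competition.

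We settle it for stump forests. The largest split score, on the scale of an imbalance, falls below $n^{-1/2}$ within about $n^{1/4}$ steps, but never falls below order $n^{-3/4}$. Sampling noise gives an unused instrument a score of order $n^{-1/2}$, while an irrelevant covariate scores well below $n^{-3/4}$. The selected set therefore moves from the intersection of the treatment and outcome predictors to their union, and stays there. A higher power of the outcome contrast puts the instruments below the floor as well.

The union is the set targeted by double selection (Belloni et al., 2014). The use of a power of the outcome association to exclude instruments comes from the outcome-adaptive lasso (Shortreed and Ertefaie, 2017), extended to flexible models by Ju et al. (2020). Those methods use a tuned penalty. Exact selection by stump screening needs a threshold or the sparsity level (Klusowski and Tian, 2021), and by orthogonal greedy regression it uses an information criterion (Ing and Lai, 2011). Jin and Zubizarreta (2025) and Waagepetersen et al. (2026) study inference under conditions on the selected features. Here we identify the selected set of a specific balancing algorithm along its entire infinite path, with no threshold or stopping rule.

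## 2. Balancing with Stump Forests

### 2.1. Refits and splits

Let $(X,A,Y)\sim P$ with $A\in\{0,1\}$, and let $Q$ be the law of $X$. Write $\mathbf 1_a=\mathbf 1\{A=a\}$, $e_a(x)=P(A=a\mid X=x)$ and $\mu_a(x)=E(Y\mid A=a,X=x)$. The fits $\widehat\mu_a$ come from an independent sample, on which we condition. The forest is grown on an i.i.d. structure sample of size $n$, with empirical law $P_n$ and arm sizes $n_a$.

We write the weights in arm $a$ as $w_i=\gamma(X_i)/n$. Their sample and population imbalances at the split $(j,u)$ are
$$
\widehat D_{a,\gamma}(j,u)=P_n\big[(\mathbf 1_a\gamma-1)\mathbf 1\{X_j\le u\}\big],\qquad
D_{a,\gamma}(j,u)=P\big[(\mathbf 1_a\gamma-1)\mathbf 1\{X_j\le u\}\big].
$$
Fix a ridge penalty $\lambda>0$ and a cap $C$, and set $\Lambda=2n/\lambda$. A forest with splits $(j_b,u_b)$, $b\le t$, defines the measure $\omega_t=(\Lambda/t)\sum_{b\le t}\delta_{(j_b,u_b)}$, with $\omega_0=0$. After multiplication by $n/\lambda$, the BGF refit minimizes
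$$
O^{\omega_t}(\gamma)=P_n(\mathbf 1_a\gamma^2)+\int\widehat D_{a,\gamma}^2\,d\omega_t
\quad\text{subject to}\quad P_n(\mathbf 1_a\gamma)=1,\quad 0\le\gamma\le Cn/n_a. \tag{1}
$$
Let $\widehat D_{a,t}$ be the imbalance of the minimizer.

Let $H_a(j,u)$ be the sample mean of $\widehat\mu_a$ over $\{X_j\le u\}$ minus its sample mean over $\{X_j>u\}$. For fixed $\kappa\ge1$, define the score
$$
\Gamma_t(j,u)=\Big\{\sum_{a=0}^1\widehat D_{a,t}(j,u)^2\,|H_a(j,u)|^{2\kappa}\Big\}^{1/2}. \tag{2}
$$
A *cutoff* is an observed value of $X_j$ leaving at least $m$ observations in each child, where $1\le m=o(n)$. Step $t$ adds a stump that maximizes (2) over all coordinates and cutoffs, with arbitrary tie-breaking. Write $\Gamma_t^*$ for the maximum and $\widehat J_B$ for the set of coordinates used by the first $B$ stumps.

For $\kappa=1$, this is Algorithm 1 of Yi and Bradic (2026) at depth one, on the full structure sample, with all coordinates offered.

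### 2.2. Four types of covariates

Define the outcome contrast
$$
b_{aj}(u)=Q(\mu_a\mid X_j\le u)-Q(\mu_a\mid X_j>u),
$$
and define $\widehat b_{aj}$ in the same way from $\widehat\mu_a$. Let $J_\mu$ contain the $j$ with $b_{aj}\not\equiv0$ for some $a$. For additive regressions and independent covariates, these are the coordinates that enter the outcome. Let $J_e$ contain the coordinates on which $e_1$ depends. Set $S=J_e\cup J_\mu$ and $s=|S|$.

The *confounders* are $J_e\cap J_\mu$, the *precision variables* are $J_\mu\setminus J_e$, and the *instruments* are $J_e\setminus J_\mu$. Coordinates outside $S$ are *null*. When $j$ is understood, $(u,y)$ denotes the point with $j$th coordinate $u$ and remaining coordinates $y$.

**Assumption 1 (Design).** $Q$ is uniform on $[0,1]^p$, and $p$ is bounded by a power of $n$. The bounded functions $e_1,\mu_0,\mu_1$ depend on finitely many coordinates and do not change with $n$. Moreover, $J_\mu\ne\varnothing$, $\eta\le e_1\le1-\eta$ for some $\eta>0$, $C\ge s/\eta$, and:

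(i) There is a bounded nondecreasing $V$ such that $\int|e_1(u',y)-e_1(u,y)|\,dy\le V(u')-V(u)$ for all $j$ and $u<u'$.

(ii) For each $j\in J_e$ there are closed intervals $I_j,I_j'\subset(0,1)$ such that, for almost every $y$,
$$
\Delta_j(y):=\frac1{|I_j'|}\int_{I_j'}e_1(u,y)\,du-\frac1{|I_j|}\int_{I_j}e_1(u,y)\,du>0 .
$$

Conditions (i) and (ii) hold when $e_1$ is a strictly increasing Lipschitz function of $\sum_{j\in J_e}h_j(x_j)$, where each $h_j$ has bounded variation and is not almost everywhere constant. This includes the step propensities of Yi and Bradic, who also assume a uniform design.

**Assumption 2 (Outcome fit).** For a fixed $G\ge1$, $|\widehat\mu_a|\le G$ and $\|\widehat\mu_a-\mu_a\|_Q\to0$, where $\|\cdot\|_Q$ is the $L_2(Q)$ norm.

We measure the spurious signal in the fit by
$$
\zeta_n=\max_{a}\max_{j\notin J_\mu}\sup_{0<u<1}|\widehat b_{aj}(u)|\le 2\max_a\|\widehat\mu_a-\mu_a\|_\infty .
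$$
It is zero if $\widehat\mu_a=\mu_a$, or if the fits use only coordinates in $J_\mu$.

## 3. Theory

We first bound the imbalance that feedback leaves, then identify the selected set, and finally study the effect of $\kappa$. Assumptions 1 and 2 hold throughout. We write
$$
\ell=\log n,\qquad B_n=\lceil n^{1/4}\ell^3\rceil .
$$
"With high probability" means with probability tending to one. Positive constants $c,K$ do not depend on $n$, $p$ or the forest. Appendix A contains the proofs.

### 3.1. Imbalance under feedback

**Proposition 1 (Imbalance floor).** *Fix an arm $a$, a coordinate $j$ and a closed interval $I\subset(0,1)$ of positive length. With high probability, every stump forest on the coordinates $S$, of any size $t\ge0$, satisfies*
$$
\sup_{u\in I}|\widehat D_{a,t}(j,u)|\ge c\,n^{-3/4}.
$$
*If $j\notin J_e$, the bound improves to $c\,n^{-1/2}/\ell$ for the forests that do not split $j$.*

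Removing sampling noise at finer scales requires rougher weights. Because the forest kernel is an average, the total variation of the weights across $I$ is at most $\Lambda$ times the remaining imbalance. These two constraints meet at $n^{-3/4}$.

For the matching upper bound we use the signal condition
$$
|\widehat b_{aj}(u)|\ge c\qquad\text{for all } a,\ j\in J_\mu,\ 0<u<1. \tag{3}
$$
It holds, for example, when $\widehat\mu_a=\mu_a$ is linear with nonzero slopes on $J_\mu$.

**Proposition 2 (Score decay).** *For every fixed $\kappa\ge1$, the following hold with high probability.*

*(a) If $\widehat J_{B_n}\subset S$, then $\Gamma_t^*<n^{-1/2}\ell^{-2}$ for some $t<B_n$.*

*(b) Assume (3) and let $T=\lceil\sqrt n\rceil$. If $\widehat J_T\subset J_\mu$, then at some step $t<T$ both $\Gamma_t^*$ and the imbalances at all cutoffs in $J_\mu$ are at most $Kn^{-3/4}\ell$.*

### 3.2. The selected set

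**Theorem 1 (Selection of the union).** *Let $\kappa=1$ and $\zeta_n=o(n^{-1/4}/\ell)$. Then*
$$
\Pr\big(\widehat J_B=J_e\cup J_\mu\ \text{ for every } B\ge B_n\big)\to1 .
$$

There is no upper limit on $B$. The theorem includes $\widehat\mu_a=\mu_a$, so a better outcome model does not keep instruments out. The next result shows that $B_n$ cannot be reduced by more than logarithmic factors.

**Assumption 3 (Outcome contrasts).** For each $j\in J_\mu$ and both arms, $b_{aj}$ is nonzero on a dense subset of $(0,1)$.

**Theorem 2 (Selection of the intersection).** *Let $\kappa=1$ and let Assumption 3 hold. Suppose that some confounder $j$, arm $a$ and interval $I$ of positive length satisfy $e_a(u',y)-e_a(u,y)\ge c'(u'-u)$ for all $y$ and all $u<u'$ in $I$, with $c'>0$. Then*
$$
\Pr\big(\widehat J_B=J_e\cap J_\mu\ \text{ whenever } K\le B\le c\,(\zeta_n+n^{-1/2}\ell)^{-1/2}\big)\to1 .
$$

For $\zeta_n=O(n^{-1/2})$, the change from the intersection to the union thus occurs between $cn^{1/4}\ell^{-1/2}$ and $B_n$ trees.

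**Remark 1 (Accuracy of the fit).** The rate $n^{-1/4}$ in Theorem 1 is also sharp up to logarithms. Suppose that (3) holds, that $J_e\subset J_\mu$, and that a fixed null coordinate has $|\widehat b_{aj}|\ge n^{-1/4}\ell^3$ on a fixed interval. Then, with high probability, one of the first $\lceil\sqrt n\rceil$ stumps splits a null coordinate.

### 3.3. Excluding instruments

**Theorem 3 (Critical exponent).**

*(a) Let $\kappa>3/2$ and $\zeta_n^\kappa=o(n^{-3/4})$, and let Assumption 3 hold. Then*
$$
\Pr\big(\widehat J_B=J_\mu\ \text{ for every } B\ge B_n\big)\to1 .
$$
*(b) Let $1\le\kappa<3/2$ and $\zeta_n^\kappa=o(n^{-1/4}/\ell)$, and let (3) hold. If an instrument exists, then with high probability one of the first $\lceil\sqrt n\rceil$ stumps splits an instrument.*

Any polynomial rate for $\zeta_n$ is allowed in (a) once $\kappa$ is large enough. Under (3), Proposition 2(b) shows that the modified forest still balances the outcome predictors on the structure sample to within a logarithm of the floor.

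We now measure the cost of the instruments. Let $\widehat w_{a,i}$ be the final weights, obtained by solving (1) for the frozen $B$-stump forest on an independent analysis sample of size $n$. For nonempty $J\subset S$, define
$$
\mathcal V_a(J)=\min\big\{Q(e_a\gamma^2):\ \gamma\ge0,\ D_{a,\gamma}(j,\cdot)\equiv0\text{ for all }j\in J\big\}.
$$

**Theorem 4 (Variance of the final weights).** *Let Assumption 3 hold and let $B_n\le B=o(n)$. Set $J=S$ under the conditions of Theorem 1, and $J=J_\mu$ under those of Theorem 3(a). In probability, the analysis-sample imbalance tends to zero uniformly over splits in $J$, and*
$$
n\sum_i\widehat w_{a,i}^2\to\mathcal V_a(J).
$$
*If an instrument exists, then $\mathcal V_a(S)>\mathcal V_a(J_\mu)$.*

With constant noise variance $\sigma_Y^2$, the weighted difference in means has variance $\sigma_Y^2\sum_{a,i}\widehat w_{a,i}^2$ given the forest, covariates and treatments. Theorem 4 gives the first-order term of this variance for both scores.

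**Example 1.** Let $\mu_a(x)=x_1+a$, and let $e_1$ equal $0.1$ for $x_2\le1/2$ and $0.9$ otherwise. The minimizers for $J_\mu=\{1\}$ and $S=\{1,2\}$ are $2$ and $1/e_a$, with values $2$ and $50/9$. The original score therefore has $25/9$ times the limiting conditional variance of the score with $\kappa=2$.

## 4. Discussion

The outcome contrast in the original score determines when an instrument enters, but does not prevent its entry. Permanent exclusion comes from the ridge penalty, through the imbalance it leaves on covariates that are already in the forest.

The results concern stumps, independent covariates, fixed signals, a fixed penalty and a sufficiently large cap. They do not cover the subsampling and random coordinate offers in the experiments of Yi and Bradic. If an offer can contain only null coordinates, some of them are eventually split by necessity. The case $\kappa=3/2$ and deeper trees remain open.

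## Appendix A. Proofs for Section 3

We take $n$ large and work on the high-probability event $\eta/2\le n_a/n\le1-\eta/2$. Feasible weights then satisfy $\gamma\le K_1$ and $|\mathbf 1_a\gamma-1|\le K_1$, where $K_1=2C/\eta$. We drop the arm index when the arm is fixed. Let $\Omega$ be the set of finitely supported nonnegative measures on $S\times(0,1)$ with mass at most $\Lambda$. It contains the measure of every forest on $S$.

### A.1. The population refit

For $\omega\in\Omega$, let $\gamma^\omega$ minimize $Q(e\gamma^2)+\int D_\gamma^2\,d\omega$ over $\gamma\ge0$ with $Q(e\gamma)=1$. Write $D^\omega=D_{\gamma^\omega}$. By the first-order condition, $\gamma^\omega$ is the $L_2(e\,dQ)$ projection of $-\int D^\omega(j,u)\mathbf 1\{x_j\le u\}\,d\omega$ onto the constraint set. Hence
$$
\gamma^\omega=(g^\omega)_+,\qquad g^\omega(x)=\text{const}+\int D^\omega(j,u)\mathbf 1\{x_j>u\}\,d\omega(j,u). \tag{4}
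$$
Likewise, the minimizer $\widehat\gamma^\omega$ of (1), with imbalance $\widehat D^\omega$, is
$$
\widehat\gamma^\omega(x)=\operatorname{clip}_{[0,Cn/n_a]}\Big\{\text{const}+\int\widehat D^\omega(j,u)\mathbf 1\{x_j>u\}\,d\omega(j,u)\Big\}. \tag{5}
$$
As in Yi and Bradic (2026), we use (5) to extend the weights to the cube. For $\gamma$ normalized in the population or in the sample, respectively, (4) gives
$$
Q\{(e\gamma-1)g^\omega\}=-\int D_\gamma D^\omega d\omega,\qquad
P_n\{(\mathbf 1_a\gamma-1)g^\omega\}=-\int\widehat D_\gamma D^\omega d\omega. \tag{6}
$$

**Lemma 1.** *There are constants $K_0\ge1$ and $M\in\mathbb N$ such that, for every $\omega\in\Omega$:*

*(a) $\gamma^\omega\le s/\eta$.*

*(b) $\int|D^\omega|\,d\omega\le K_0$.*

*(c) There are intervals $U_k$, $k\in S$, each among the $M$ equal subintervals of $[0,1]$, such that $g^\omega(x)\ge1/4$ whenever $x_k\in U_k$ for all but at most one $k\in S$.*

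Part (b) is in the spirit of the $L^1$ estimates of Brezis and Strauss (1973).

*Proof.* Drop the superscript and write $g=\bar g+\sum_{j\in S}g_j(x_j)$ with $\int g_j=0$. By (6), $\bar g=Q(e\gamma^2)+\int D^2d\omega\ge0$. Define
$$
F_j(u,z)=\int\Big(z+\bar g+\sum_{k\ne j}g_k(y_k)\Big)_+e(u,y)\,dy .
$$
Then $\partial_uD(j,u)=F_j(u,g_j(u))-1$ almost everywhere, and $D(j,0)=D(j,1)=0$. The step function $g_j$ jumps by $D(j,u)\,\omega\{(j,u)\}$ at $u$.

*Step 1: extreme values.* Take a maximal interval on which $g_j$ equals its maximum. By the signs of the jumps, $D\ge0$ at its left end and $D\le0$ at its right end. Thus $F_j(u,\max g_j)\le1$ for some $u$, which implies $\eta(\max g_j+\bar g)\le1$. It follows that $g\le\bar g+s(1/\eta-\bar g)\le s/\eta$, proving (a).

In the same way, $F_j(u,\min g_j)\ge1$ for some $u$. By (a), the set
$$
Y_j=\Big\{y:\ \min g_j+\bar g+\sum_{k\ne j}g_k(y_k)\ge\tfrac12\Big\}
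$$
therefore has measure at least $c_0=\eta/(2s)$.

*Step 2: total variation.* Let $(l,r)$ be a component of $\{D(j,\cdot)>0\}$ that contains atoms of $\omega$. Since $D$ vanishes at both ends, there are points $u$ before the first atom and $u'$ after the last, both in $(l,r)$, with $F_j(u,g_j(u))>1>F_j(u',g_j(u'))$. Using $Y_j$ and then Assumption 1(i),
$$
\begin{aligned}
\eta c_0\{g_j(u')-g_j(u)\}&\le F_j(u',g_j(u'))-F_j(u',g_j(u))\\
&\le F_j(u,g_j(u))-F_j(u',g_j(u))\le(s/\eta)\{V(u')-V(u)\}.
\end{aligned}
$$
The increment of $g_j$ equals the integral of $|D|\,d\omega$ over the component. Negative components are symmetric. Summing over components and coordinates proves (b).

*Step 3: positive weights.* Put $\alpha=c_0/(2s)$ and choose $q_k$ with $|\{g_k>q_k\}|\le\alpha\le|\{g_k\ge q_k\}|$. Each $Y_j$ contains a point with $g_k(y_k)\le q_k$ for all $k\ne j$. Hence $\min g_j+\bar g+\sum_{k\ne j}q_k\ge1/2$.

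By (b), the oscillation of $g_k$ exceeds $1/(4s)$ on at most $4sK_0$ of the $M$ subintervals. The set $\{g_k\ge q_k\}$ meets at least $\alpha M$ of them. For $M>4sK_0/\alpha$, some subinterval $U_k$ therefore has $g_k\ge q_k-1/(4s)$ throughout. This proves (c). ∎

### A.2. Uniform control of the sample refits

For $L\ge1$, let $\mathcal F_L$ consist of the functions $\operatorname{clip}_{[0,\bar c]}\{\text{const}+\sum_{j\in S}g_j(x_j)\}$ with $\bar c\le K_1$ and $\sum_j\mathrm{TV}(g_j)\le L$. By Lemma 1, $\gamma^\omega\in\mathcal F_{K_0}$.

We use two results from van der Vaart and Wellner (1996). By Theorem 2.7.5, monotone functions into $[0,1]$ have $L_2$ bracketing entropy at most $K/x$ at radius $x$, under every law. Thus $\mathcal F_L$ has entropy at most $KL/x$. By Lemma 3.4.2, a class bounded by a constant, with $L_2$ norms at most $\delta$, satisfies
$$
E\sup|\mathbb G_r|\le K\Big\{\mathcal J+\frac{\mathcal J^2}{\delta^2\sqrt r}\Big\},\qquad \mathcal J=\int_0^\delta\sqrt{1+\log N_{[\,]}(x)}\,dx, \tag{7}
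$$
where $\mathbb G_r=\sqrt r(P_r-P)$ is the empirical process of $r$ observations. For entropy $KL/x$ and bounded $\delta$, this gives
$$
E\sup|\mathbb G_r|\le K\Big\{\sqrt{L\delta}+\frac L{\delta\sqrt r}\Big\}
\qquad\text{and}\qquad E\sup|\mathbb G_r|\le K\sqrt L . \tag{8}
$$
The second bound follows from the first when $r\ge L$ and is trivial otherwise. By the bounded-differences inequality, polynomially many such suprema simultaneously exceed their means by at most $K\sqrt\ell$, with high probability.

In particular, with high probability, all $j\in S$ and all intervals $I$ satisfy
$$
\sup_{\gamma\in\mathcal F_{K_0}}\big|(P_n-P)[(\mathbf 1_a\gamma-1)\mathbf 1\{X_j\in I\}]\big|\le K\big(\sqrt{\ell|I|/n}+\ell/n\big). \tag{9}
$$
For endpoints in $n^{-1}\mathbb Z$, condition on which observations have $X_j\in I$, apply (8) to them, and apply Bernstein's inequality to their number. Rounding the endpoints costs $K\ell/n$, because with high probability no interval of length $1/n$, in any coordinate, contains more than $K\ell$ observations. Taking $\gamma=0$ shows that (9) also controls interval counts.

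Set $\epsilon=n^{-1/4}\ell$ and $L=Kn^{1/4}\ell$. For sample-feasible $\gamma$, define the nonnegative quantity
$$
R^\omega(\gamma)=P_n\big[\mathbf 1_a\{(\gamma-\gamma^\omega)^2+2\gamma\,(g^\omega)_-\}\big]+\int(\widehat D_\gamma-D^\omega)^2d\omega .
$$
Expanding the squares and using (6) gives
$$
O^\omega(\gamma)=c^\omega+R^\omega(\gamma), \tag{10}
$$
where $c^\omega$ does not depend on $\gamma$.

**Lemma 2.** *With high probability, the following hold for all $\omega\in\Omega$.*

*(a) $R^\omega(\widehat\gamma^\omega)\le K\epsilon^2$.*

*(b) $\widehat\gamma^\omega\in\mathcal F_L$ and $\|\widehat\gamma^\omega-\gamma^\omega\|_Q\le K\epsilon$.*

*(c) $|\widehat D^\omega(j,u)-D_{\widehat\gamma^\omega}(j,u)|\le K\ell/\sqrt n$ for all $j\le p$ and $u\in[0,1]$.*

*(d) If $\omega$ comes from at most $B_n$ stumps, then $|\widehat D^\omega|\le n^{-3/5}$ at each of its splits. Moreover, for $j\in S$, the function $(\widehat D^\omega-D_{\widehat\gamma^\omega})(j,\cdot)$ changes by at most $n^{-3/5}$ across any interval of length at most $n^{-1/4}$.*

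*Proof. Step 1: correcting marginals.* Divide $[0,1]$ into $N\asymp\sqrt n/\ell$ equal cells. Consider arrays $\rho=(\rho_{ji})_{j\in S,\,i\le N}$ whose rows have a common average $\bar\rho$, with the maximum norm. Regard row $j$ as a step function $\rho_j$. With $\chi_k=M\mathbf 1\{x_k\in U_k\}$, define
$$
\mathcal E\rho=\frac1{e}\Big\{\sum_{j\in S}\rho_j(x_j)\prod_{k\ne j}\chi_k-(s-1)\bar\rho\prod_{k}\chi_k\Big\},\qquad
(\mathcal T\rho)_{ji}=NP_n\big[\mathbf 1_a\,\mathcal E\rho\,\mathbf 1\{X_j\in\text{cell }i\}\big],
$$
where the products run over $S$. The operator $\mathcal T$ maps this space of arrays to itself. The $j$th marginal of $e\,\mathcal E\rho$ is $\rho_j$, so the expectation of $\mathcal T$ is the identity.

Each entry of $\mathcal T\rho-\rho$ is $N$ times a linear combination of centered averages of bounded functions, with coefficients at most $K\|\rho\|_\infty$. At most $sN$ of these functions are supported on sets of probability $N^{-2}$, and two on sets of probability $N^{-1}$. Bernstein's inequality and a union bound give
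$$
\|\mathcal T-\mathrm{Id}\|\le KN\Big\{N\cdot\frac{\sqrt{\ell/n}}N+\sqrt{\frac{\ell}{nN}}\Big\}\le K\ell^{-1/2}.
$$
Hence $\|\mathcal T^{-1}\|\le2$ with high probability, for all $M^s$ choices of $(U_k)$.

*Step 2: a comparator.* Set
$$
\rho^0_{ji}=N(P_n-P)\big[(\mathbf 1_a\gamma^\omega-1)\mathbf 1\{X_j\in\text{cell }i\}\big],\qquad
\widetilde\gamma=\gamma^\omega-\mathcal E\mathcal T^{-1}\rho^0 .
$$
By (9), $\|\widetilde\gamma-\gamma^\omega\|_\infty\le K\sqrt{N\ell/n}\le Kn^{-1/4}$. By Lemma 1(c), the correction is supported where $g^\omega\ge1/4$. Thus $\widetilde\gamma\ge0$ and $\widetilde\gamma\,(g^\omega)_-=0$. Also $\widetilde\gamma\le s/\eta+o(1)\le Cn/n_a$.

By construction, $\widehat D_{\widetilde\gamma}=D^\omega$ at all cell endpoints. The endpoint $u=1$ gives normalization, so $\widetilde\gamma$ is feasible. Inside a cell, (9) gives
$$
|\widehat D_{\widetilde\gamma}-D^\omega|\le K\sqrt{\ell/(nN)}+Kn^{-1/4}/N\le Kn^{-3/4}\ell .
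$$
Therefore $R^\omega(\widetilde\gamma)\le Kn^{-1/2}+K\Lambda n^{-3/2}\ell^2\le K\epsilon^2$. Part (a) follows from (10).

*Step 3: the population norm.* By Lemma 1(b), part (a) and Cauchy–Schwarz, $\int|\widehat D^\omega|\,d\omega\le K_0+K\sqrt\Lambda\,\epsilon\le L$. Thus (5) gives $\widehat\gamma^\omega\in\mathcal F_L$.

For $\delta=2^i\epsilon$, $i\ge0$, apply (8) to the functions $\mathbf 1_af^2$ with $f\in\mathcal F_L-\mathcal F_{K_0}$ and $\|f\|_Q\le\delta$. By Markov's inequality, their largest deviation $|(P_n-P)\mathbf 1_af^2|$ exceeds $\eta\delta^2/8$ with probability at most $K\sqrt{L/(n\delta^3)}\le K2^{-3i/2}/\ell$. These probabilities sum to $o(1)$. Outside these events, $\|f\|_Q>\epsilon$ implies $P_n(\mathbf 1_af^2)\ge\eta\|f\|_Q^2/8$. With (a), this proves (b).

*Step 4: fluctuations.* Let $\mathcal G$ be the deterministic class of members of $\mathcal F_L$ within $L_2(Q)$ distance $K\epsilon$ of $\mathcal F_{K_0}$. Write each as a member of $\mathcal F_{K_0}$ plus a remainder, and apply (8) to both parts. For any fixed $|\phi|\le1$,
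$$
E\sup_{\gamma\in\mathcal G}|\mathbb G_n(\phi\gamma)|\le K+K\sqrt{L\epsilon}\le K\ell . \tag{11}
$$
The same bound holds for order $n$ observations from the law of $X$ given $A=a$, whose density is bounded. Concentration, a union bound over $j\le p$ and $u\in n^{-1}\mathbb Z$, and rounding prove (c).

*Step 5: small forests.* Each split now has $\omega$-mass at least $\Lambda/B_n$. By Lemma 1(b) and part (a), its imbalance is at most $KB_n/n+K\epsilon\sqrt{B_n/n}=o(n^{-3/5})$.

For the increments, (9) bounds the contribution of $\mathbf 1_a\gamma^\omega-1$ by $Kn^{-5/8}\sqrt\ell$. The remaining functions $\mathbf 1_a(\widehat\gamma^\omega-\gamma^\omega)\mathbf 1\{X_j\in I\}$ have norm at most $K\epsilon$. They are described by $O(B_n)$ thresholds, jump sizes, intercepts and caps, all bounded by $n$. Rounding these to multiples of $(x/n)^4$ gives bracketing entropy at most $KB_n\log(n/x)$. By (7),
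$$
E\sup|\mathbb G_n|\le K\big(\epsilon\sqrt{B_n\ell}+B_n\ell/\sqrt n\big)\le Kn^{-1/8}\ell^3 .
$$
Markov's inequality completes (d). ∎

### A.3. Proof of Proposition 1

Divide $I$ into $N$ equal blocks, where $N\to\infty$ and $N\le n$. Let $\phi_i(x)$ equal $1$ or $-1$ when $x_j$ lies in the left or right half of block $i$, and zero otherwise. Choose signs $\xi_i$ opposite to those of $P_n(\mathbf 1_{1-a}\phi_i)$, and put $\phi=\sum_i\xi_i\phi_i$.

Let $d=\sup_I|\widehat D^\omega(j,\cdot)|$. Each $P_n\{(\mathbf 1_a\widehat\gamma^\omega-1)\phi_i\}$ is a second difference of $\widehat D^\omega$, up to sign. Hence
$$
4Nd\ge P_n\{(\mathbf 1_a\widehat\gamma^\omega-1)\phi\}
=\sum_i|P_n(\mathbf 1_{1-a}\phi_i)|+P_n\{\mathbf 1_a(\widehat\gamma^\omega-1)\phi\}.
$$

Condition on the treatment labels. Each $nP_n(\mathbf 1_{1-a}\phi_i)$ has variance at least $cn/N$ and fourth central moment at most $K(n/N)^2$. Its mean absolute value is therefore at least $c\sqrt{n/N}$. By bounded differences, the first term is at least $c\sqrt{N/n}-\ell/\sqrt n$ with high probability.

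Condition also on the covariates in arm $1-a$, which fixes $\phi$. By (11) and concentration, the second term is, uniformly in $\omega$, within $K\ell/\sqrt n$ of a bounded multiple of $\int\phi f\,du$, where
$$
f(u)=\int\{\widehat\gamma^\omega(u,y)-1\}\,e(u,y)\,dy .
$$
By (5) and Assumption 1(i), the variation of $f$ on $I$ is at most $\Lambda d+K$. Each $\phi_i$ integrates to zero, so $|\int\phi f\,du|\le(\Lambda d+K)/N$. We obtain
$$
4Nd\ge c\sqrt{N/n}-K\ell/\sqrt n-K(\Lambda d+1)/N .
$$
Taking $N=\lceil\sqrt n\rceil$ gives $d\ge cn^{-3/4}$.

If $j\notin J_e$ is not split, then $f$ is constant and the last term is absent. Taking $N$ to be a large constant multiple of $\ell^2$ gives $d\ge cn^{-1/2}/\ell$. ∎

### A.4. Proof of Proposition 2(a)

Set $\sigma=n^{-1/2}\ell^{-2}$, $c_2=2^{-1/2}(2G)^{-\kappa}$ and $h^2=c_2\sigma/(600GK_1)$. We count the steps $t<B_n$ with $\Gamma_t^*\ge\sigma$.

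*Step 1: blocks of cutoffs.* Fix $j\in S$, and let $q$ be the fraction of observations in the left child of a cutoff $u$. Group the cutoffs into at most $K/h$ consecutive blocks, within each of which $u$, $V(u)$, $\sqrt q$ and $\sqrt{1-q}$ vary by at most $h$.

Let $z<u\le v$ lie in one block, and suppose that the current forest has no split in $(z,v)$ in coordinate $j$. Its weights $\widehat\gamma$ do not depend on $x_j$ there. By Assumption 1(i), the slope of $D_{\widehat\gamma}$ varies by at most $K_1h$ on this interval. With $\vartheta=(u-z)/(v-z)$, Lemma 2(d) gives
$$
|\widehat D(u)-(1-\vartheta)\widehat D(z)-\vartheta\widehat D(v)|\le K_1h^2+o(\sigma)\le c_2\sigma/4 . \tag{12}
$$
Lemma 2(d) also gives $\widehat D=o(\sigma)$ at every earlier split.

*Step 2: the position of a new split.* Suppose that a step selects $(j,u)$ with score $\Gamma^*\ge\sigma$. Fix an arm with $|\widehat D(u)||H(u)|^\kappa\ge\Gamma^*/\sqrt2$. Since $|H|\le2G$,
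$$
|\widehat D(u)|\ge c_2\sigma,\qquad|\widehat D(u)H(u)|\ge c_2\sigma. \tag{13}
$$
Thus $u$ is not an earlier split and, by (12), does not lie between two earlier splits of its block. Unless it is the first split in that block, it lies to one side of all earlier ones. By symmetry, suppose that it lies to the right. Let $z$ be the largest earlier split in the block and $v$ the last cutoff of the block. From (12) and (13),
$$
|\widehat D(u)|\le2\vartheta|\widehat D(v)|. \tag{14}
$$

*Step 3: comparing contrasts.* Let $\bar q=\min(q,1-q)$ at $u$. Since $|\widehat D(u)|\le K_1\bar q$, (13) gives $\sqrt{\bar q}\ge2h$. Every cutoff in the block is then within $3nh\sqrt{\bar q}$ ranks of $u$, and both its children have at least $n\bar q/4$ observations.

Moving one observation between the children changes $\widehat D$ by at most $K_1/n$ and $H$ by at most $16G/(n\bar q)$. As $|\widehat D(z)|\le|\widehat D(u)|/2$, it follows that
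$$
|\widehat D(u)|\le6K_1h\sqrt{\bar q},\qquad|H(v)-H(u)|\le48Gh/\sqrt{\bar q}.
$$
The first bound and (13) give $|H(u)|\ge100Gh/\sqrt{\bar q}$. Hence $|H(v)|\ge|H(u)|/2$.

*Step 4: counting.* The score at $v$ is at most $\Gamma^*$, so $|\widehat D(v)|\le2^{\kappa+1/2}|\widehat D(u)|$. By (14), $\vartheta\ge2^{-\kappa-3/2}$. The new split therefore shortens the distance from the rightmost split of the block to $v$ by a fixed factor.

With high probability, distinct observed values in each coordinate of $S$ are at least $n^{-3}$ apart. Each block thus receives at most $K\ell$ splits with score at least $\sigma$. The total is at most $K\ell/h\le Kn^{1/4}\ell^2<B_n$. ∎

### A.5. Proof of Proposition 2(b)

Step 1 refines the feedback energy inequality of Yi and Bradic (2026, Lemma 1) by using the distance to the nearest earlier split.

*Step 1: the gain from one stump.* Fix an arm. Let $\widehat\gamma_t$ be the minimizer of (1), $F_t$ its value, and $E_t=\int\widehat D_t^2\,d\omega_t$. For $t\le T$, Lemmas 1(b) and 2(a) give $E_t\le Kt/n+K\epsilon^2\le K\epsilon^2$, and hence $F_t\le K$.

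Let $z$ be the split selected at step $t\ge1$, and set $W_t=F_{t+1}-F_t+E_{t+1}/t$. We have $(1+1/t)\omega_{t+1}=\omega_t+(\Lambda/t)\delta_z$. Quadratic expansion at the constrained minimizer $\widehat\gamma_t$ therefore gives
$$
W_t\ge P_n\{\mathbf 1_a(\widehat\gamma_{t+1}-\widehat\gamma_t)^2\}+\int(\widehat D_{t+1}-\widehat D_t)^2d\omega_t+\frac\Lambda t\widehat D_{t+1}(z)^2 .
$$
Let $z'$ be nearest in rank to $z$ among the earlier splits in its coordinate and the endpoint $0$. Let $\varrho_t$ be the fraction of observations between them. With $\Xi=\widehat D_{t+1}-\widehat D_t$, write
$$
\widehat D_t(z)=\widehat D_{t+1}(z)-\Xi(z')-\{\Xi(z)-\Xi(z')\}.
$$
Cauchy–Schwarz gives $\widehat D_t(z)^2\le(\varrho_t+2t/\Lambda)W_t$.

Splits with $\varrho_t>8s/T$ are separated by that fraction within each coordinate, so there are at most $T/8$ of them. Also $t/\Lambda\le K/T$. Consider any range of at least $T/5$ steps before $T$, and let $W$ be the sum of $W_t$ over the range and both arms. Some step in the range then has
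$$
\Gamma_t^*\le K\sqrt W/T. \tag{15}
$$

*Step 2: two applications.* Let $d_t$ be the largest absolute imbalance at a cutoff in $J_\mu$, in either arm. We use the contrast bound (16), proved independently below. Together with (3), it gives $|H|\ge c$ at these cutoffs unless a child has at most $K\ell$ observations. In that case the imbalance is at most $K\ell/n$. Hence $d_t\le K\Gamma_t^*+K\ell/n$.

On the range $[T/4,T/2)$ we have $W\le K$. By (15), some $t_1$ in this range has $d_{t_1}\le Kn^{-1/2}$. Apply (10) with $\omega=\omega_T$ to $\widehat\gamma_{t_1}$, and use Lemma 1(b):
$$
F_{t_1}\ge P_n(\mathbf 1_a\widehat\gamma_{t_1}^2)\ge c^{\omega_T}-2\int\widehat D_{t_1}D^{\omega_T}d\omega_T\ge c^{\omega_T}-2K_0d_{t_1}.
$$
By Lemma 2(a), $F_T\le c^{\omega_T}+K\epsilon^2$. Thus $W\le K\epsilon^2$ on the range $[t_1,T)$. A second use of (15) gives a step with $\Gamma_t^*+d_t\le K\epsilon/T\le Kn^{-3/4}\ell$. ∎

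### A.6. Proofs of Theorems 1–3 and Remark 1

We first record three facts about the contrasts.

First, with high probability, every cutoff whose smaller child has $r$ observations satisfies
$$
|H_a(j,u)-\widehat b_{aj}(u)|\le K\sqrt{\ell/r}. \tag{16}
$$
To see this, condition on the order statistic $u$. The observations on either side are i.i.d. from the corresponding conditional law. Hoeffding's inequality and a union bound over at most $np$ cutoffs give (16).

Second, for fixed $j$, (16) and Assumption 2 imply that $H_a(j,\cdot)\to b_{aj}$ in probability, uniformly on compact subsets of $(0,1)$. With high probability, every $u$ in such a subset induces the same sample partition as some cutoff.

Third, if $\mu_a$ is nonconstant and $(j,u)$ is fixed, then with high probability
$$
|H_a(j,u)|\ge n^{-1/2}/\ell. \tag{17}
$$
This is immediate if $b_{aj}(u)\ne0$. Otherwise $\mu_a$ has positive variance within one child, and the corresponding variance of $\widehat\mu_a$ is bounded below. Given the child memberships, $H_a(j,u)$ is a sum of independent terms of size $O(1/n)$ with total variance at least $c/n$. By the Berry–Esseen theorem, (17) fails with probability at most $K/\ell+o(1)$.

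Write $\Gamma_t(j)$ for the largest score in coordinate $j$.

**Lemma 3.** *With high probability, the following hold at every step $t\ge0$ with $\widehat J_t\subset S$.*

*(a) $\Gamma_t^*\ge cn^{-3/4}$.*

*(b) If $j\notin J_\mu$, then $\Gamma_t(j)\le K\zeta_n^\kappa+K(\ell/n)^{\min(\kappa,2)/2}$.*

*(c) If $j\notin S$, then $\Gamma_t(j)\le K\zeta_n^\kappa n^{-1/2}\ell+Kn^{-7/8}\ell$.*

*(d) If $j$ is an unused precision variable, then $cn^{-1/2}/\ell\le\Gamma_t(j)\le Kn^{-1/2}\ell$.*

*(e) If $j\in J_e$ is unused, then $\Gamma_t(j)\ge c(n^{-1/2}/\ell)^\kappa$. If $j$ is also a confounder and Assumption 3 holds, then $\Gamma_t(j)\ge c$.*

*Proof.* Each $j\in J_\mu$ has an arm and an interval on which $|b_{aj}|\ge c$. Proposition 1 gives (a) and the lower bound in (d).

For $j\notin J_\mu$, (16) gives $|H|^\kappa\le K\zeta_n^\kappa+K\min(1,\ell/r)^{\kappa/2}$. Multiplying by $|\widehat D|\le K_1r/n$ proves (b).

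Let $\widehat\gamma$ be the current weights. Normalization and Lemma 2(c) give $|P(\mathbf 1_a\widehat\gamma-1)|\le K\ell/\sqrt n$. If $j\notin J_e$ is unused, then $D_{\widehat\gamma}(j,u)=uP(\mathbf 1_a\widehat\gamma-1)$. Hence $|\widehat D(j,u)|\le K\ell/\sqrt n$, which completes (d).

If $j\notin S$, then $X_j$ is independent of $(X_S,A)$. The values of $(X_S,A)$ in the smaller child are therefore $r$ i.i.d. observations. The second bound in (8), concentration and a union bound give
$$
|\widehat D(j,u)|\le K\sqrt{rL}/n+Kr\ell/n^{3/2}\le K\sqrt{rL}/n .
$$
Since $\kappa\ge1$, we have $|H|^\kappa\le K\zeta_n^\kappa+K\sqrt{\ell/r}$. Multiply the first term by $K\ell/\sqrt n$ and the second by $K\sqrt{rL}/n$ to obtain (c).

If $j\in J_e$ is unused, then $\widehat\gamma$ is a function of $y$ alone. The average slopes of $D_{\widehat\gamma}(j,\cdot)$ on $I_j'$ and $I_j$ differ by
$$
\pm\int\widehat\gamma(y)\Delta_j(y)\,dy. \tag{18}
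$$
The integral is at least $c$, because $0\le\widehat\gamma\le K_1$, $\int\widehat\gamma\ge1/2$ and $\Delta_j>0$ almost everywhere. In each arm, $|\widehat D|\ge c$ therefore holds at one of the four endpoints. At least one $\mu_a$ is nonconstant, so (17) gives the first bound in (e). Under Assumption 3, move each endpoint slightly to a fixed point where $b_{aj}\ne0$. Since $D_{\widehat\gamma}(j,\cdot)$ is $K_1$-Lipschitz, this gives the second bound. ∎

*Proof of Theorem 1.* The bound in Lemma 3(c) is $o(n^{-3/4})$. By Lemma 3(a) and induction on a single event, $\widehat J_t\subset S$ for all $t$. Proposition 2(a) gives a step $t<B_n$ with $\Gamma_t^*<n^{-1/2}\ell^{-2}$. By Lemma 3(d) and (e), no coordinate of $S$ is unused at that step. ∎

*Proof of Theorem 2.* By Assumption 3, we may shrink $I$ so that $|b_{aj}|\ge c$ on it. Suppose that the first $t$ stumps split only confounders. Then $I$ contains an interval of length $2w=|I|/(t+1)$ with no split in its interior. On this interval the weights are a function $\widehat\gamma(y)$.

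We use the two cases in the detection argument of Yi and Bradic (2026, proof of Theorem 2). If $\int\widehat\gamma(y)\,dy\le1/2$, the slope of $D_{\widehat\gamma}$ is at most $-1/2$ on the interval. Otherwise its second difference with spacing $w$ is at least $c'w^2/2$. In both cases, Lemma 2(c) gives
$$
\Gamma_t^*\ge c(t+1)^{-2}-Kn^{-1/2}\ell .
$$
By Lemma 3(b) and (d), every non-confounder has score at most $K(\zeta_n+n^{-1/2}\ell)$. Induction shows that only confounders are split up to the stated upper limit on $B$.

While some confounder is unused, Lemma 3(e) gives $\Gamma_t^*\ge c$, so the selected split has imbalance at least $c$ in one arm. By Lemma 2(d), it lies at least $cn$ ranks from all earlier splits in its coordinate. There are at most $K$ such steps. ∎

*Proof of Theorem 3.* In (a), the bound in Lemma 3(b) is $o(n^{-3/4})$. By Lemma 3(a) and induction, $\widehat J_t\subset J_\mu$ for all $t$. At the step given by Proposition 2(a), Lemma 3(d) and (e) show that no coordinate of $J_\mu$ is unused.

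In (b), Lemma 3(a) and (c) again give $\widehat J_t\subset S$ for all $t$. If none of the first $\lceil\sqrt n\rceil$ stumps splits an instrument, Proposition 2(b) and Lemma 3(e) give $c(n^{-1/2}/\ell)^\kappa\le Kn^{-3/4}\ell$. This is false for $\kappa<3/2$ and large $n$. ∎

*Proof of Remark 1.* While only coordinates in $J_\mu$ have been split, Proposition 1 and (16) give the stated null coordinate a score of at least $cn^{-3/4}\ell^2$. By Proposition 2(b), this cannot continue for $\lceil\sqrt n\rceil$ steps. ∎

### A.7. Proof of Theorem 4

*Step 1: an early forest is almost balanced.* With high probability, all splits lie in $J$. Let $t<B_n$ be the step given by Proposition 2(a), and fix an arm. For each $j\in J$ and each fixed $u$ in a dense set, $|H(j,u)|^\kappa\ge n^{-1/2}/\ell$ with high probability. This follows from (17) when $\kappa=1$, and directly from Assumption 3 otherwise. Hence $|\widehat D_t(j,u)|\le1/\ell$.

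The function $D^{\omega_t}(j,\cdot)$ is $K_1$-Lipschitz and, by Lemma 2(b) and (c), within $K\epsilon$ of $\widehat D_t(j,\cdot)$. It therefore tends to zero uniformly, in probability.

Write $\gamma_t=\gamma^{\omega_t}$. Any weak $L_2$ limit of nonnegative weights whose imbalances on $J$ tend to zero is feasible for $\mathcal V(J)$. Weak compactness and lower semicontinuity give $Q(e\gamma_t^2)\ge\mathcal V(J)-o_p(1)$.

*Step 2: later stumps do not undo this.* Write $\gamma_B=\gamma^{\omega_B}$. Comparison with the minimizer for $\mathcal V(J)$ shows that $Q(e\gamma_t^2)$ and $Q(e\gamma_B^2)$ are at most $\mathcal V(J)$. Every atom of $\omega_t$ has $\omega_B$-mass at least $\Lambda/B$, so Lemma 1(b) gives $|D^{\omega_B}|\le KB/n$ there. By (6) and Lemma 1(b),
$$
Q(e\gamma_B\gamma_t)\ge Q(e\gamma_Bg^{\omega_t})=Qg^{\omega_t}-\int D^{\omega_B}D^{\omega_t}d\omega_t\ge Q(e\gamma_t^2)-KB/n .
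$$
Therefore
$$
Q\{e(\gamma_B-\gamma_t)^2\}\le\mathcal V(J)-Q(e\gamma_t^2)+KB/n=o_p(1).
$$
Thus $\gamma_B$ has vanishing imbalance on $J$, and $Q(e\gamma_B^2)\to\mathcal V(J)$. On the analysis sample, apply Lemma 2 to $\omega_B$ and (8) to $\{\mathbf 1_a\gamma^2:\gamma\in\mathcal F_{K_0}\}$. This transfers both limits to the final weights.

*Step 3: strict inequality.* The minimizer for $\mathcal V(J_\mu)$ is unique. It depends only on $x_{J_\mu}$, since taking its conditional expectation given $X_{J_\mu}$ and $A=a$ preserves the constraints and does not increase the objective. For an instrument $j$, the integral (18) is positive for this minimizer. It is therefore infeasible for $\mathcal V(S)$, and $\mathcal V(S)>\mathcal V(J_\mu)$. ∎
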